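# A Short Proof of the Stability Theorem for Best Rational Chebyshev Approximation

Claude

*Autonomous unpublished manuscript*

Brosowski and Guerreiro [*J. Approx. Theory* **61** (1990), 279–321] studied generalized rational Chebyshev approximation on a compact Hausdorff space under perturbation of all the data. They proved that the mapping which assigns to a solvable problem its optimal set, in normalized coefficients, is upper semicontinuous exactly where this set is compact and the Slater condition holds, and that these problems form an open subset of the solvable ones. We give a short, self-contained proof. Necessity follows from two explicit perturbations, a rotation of the coefficients and an averaging of the two weights. The proof does not need their lower bound on the number of points of the space, and it gives openness among all problems, solvable or not. We also deduce their main results on the set of optimal rational functions.

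## 1. Introduction

Fix $N\in\mathbb N$ and a non-empty compact Hausdorff space $S$, and put $T:=\{-1,1\}\times S$. Functions on $S$ are also regarded as functions of $(\eta,s)\in T$, and inequalities between functions are meant pointwise. Following [5], we call $\sigma=(B,C,\gamma,x)$ a *parameter* if

(i) $B,C:S\to\mathbb R^N$ are continuous, and the open subset
$$U_\sigma:=\{v\in S^{N-1}\mid \langle C,v\rangle>0\}$$
of the Euclidean unit sphere $S^{N-1}$ is non-empty;

(ii) $\gamma:T\to[0,\infty)$ is continuous, and $\gamma(1,s)+\gamma(-1,s)>0$ for all $s\in S$;

(iii) $x:S\to\mathbb R$ is continuous.

The set $\mathfrak P$ of parameters carries the metric of uniform convergence of the four coordinates.

For $v\in U_\sigma$ write $r_v:=\langle B,v\rangle/\langle C,v\rangle$. The problem MPR($\sigma$) is to minimize $z$ over the *feasible set* $Z_\sigma$ of all $(v,z)\in U_\sigma\times\mathbb R$ with
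$$\eta r_v\le \eta x+\gamma z\quad\text{on }T. \tag{1}$$
The choice $\gamma=1$ gives ordinary Chebyshev approximation, and $\gamma=(1-\eta)/2$ gives one-sided approximation. Adding the inequalities for $\eta=1$ and $\eta=-1$ shows that $z\ge0$ on $Z_\sigma$. The parameter $\sigma$ satisfies the *Slater condition* if some $(v,z)\in Z_\sigma$, called a *Slater element*, makes (1) strict on all of $T$.

The minimal value and the two optimal sets are
$$E_\sigma:=\inf\{z\mid (v,z)\in Z_\sigma\},$$
$$P_\sigma:=\{(v,z)\in Z_\sigma\mid z=E_\sigma\}\subset S^{N-1}\times\mathbb R,$$
$$Q_\sigma:=\{(r_v,z)\mid (v,z)\in P_\sigma\}\subset C(S)\times\mathbb R.$$
We put
$$\mathfrak L:=\{\sigma\in\mathfrak P\mid P_\sigma\ne\varnothing\},$$
$$\tilde{\mathfrak L}:=\{\sigma\in\mathfrak L\mid P_\sigma\text{ is compact and }\sigma\text{ satisfies the Slater condition}\}.$$
A parameter $\sigma\in\mathfrak L$ is *normal* if, for every $(r,E_\sigma)\in Q_\sigma$, the space
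$$H_r:=\{y\in\mathbb R^N\mid \langle rC-B,y\rangle=0\text{ on }S\}$$
has dimension one.

DEFINITION 1.1. The mapping $P$ is *upper semicontinuous* at $\sigma\in\mathfrak L$ if every open subset of $S^{N-1}\times\mathbb R$ containing $P_\sigma$ contains $P_\tau$ for all $\tau\in\mathfrak L$ near $\sigma$. The definition for $Q$ is the same, with $C(S)\times\mathbb R$ in place of $S^{N-1}\times\mathbb R$.

Since $P_\tau$ and $Q_\tau$ are empty for $\tau\notin\mathfrak L$, we may equally let $\tau$ range over $\mathfrak P$.

For ordinary rational approximation on an interval, with only $x$ varying, the connection between continuity and normality goes back to Maehly and Witzgall [8], Werner [9], and Cheney and Loeb [7]. Stability of linear semi-infinite problems is treated by Brosowski [4] and by Cánovas, López, Parra, and Todorov [6]. Upper semicontinuity is also known to force compact optimal sets in other settings; see Baes, Koch-Medina, and Munari [1, Proposition 5.3].

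The main theorem of Brosowski and Guerreiro [5, Proposition 5.3] states, for $\#S\ge N-1$:

(I) $P$ is upper semicontinuous at $\sigma\in\mathfrak L$ if and only if $\sigma\in\tilde{\mathfrak L}$.

(II) $\tilde{\mathfrak L}$ is open in $\mathfrak L$.

Their proof is the only one known to us. It obtains the Slater condition from a structural analysis of feasible sets without Slater elements [5, Propositions 2.4 and 3.2]. It obtains compactness by a case distinction, which uses critical point sets, Urysohn's lemma, and optimality criteria from their earlier papers.

In Section 2 we clear denominators and prove three lemmas for the sufficiency in (I). They condense known ideas, which are credited there.

In Section 3 we prove (I) for every $S$, and (II) with $\mathfrak P$ in place of $\mathfrak L$. The main simplification lies in the necessity, which comes from testing upper semicontinuity on the single open set $U_\sigma\times(-\infty,E_\sigma+1)$. Small rotations of $B$ and $C$ show that $P_\sigma$ is compact. A small averaging of $\gamma(1,\cdot)$ and $\gamma(-1,\cdot)$ produces a Slater element.

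Section 4, which is not needed for (I) and (II), derives the results on $Q$ in [5, Proposition 6.3]. None of our proofs relies on a result from the references.

## 2. The Problem without Denominators

For $\sigma\in\mathfrak P$ and $v\in\mathbb R^N$ put
$$q_v:=\langle C,v\rangle,\qquad d_v:=\eta\langle B-xC,v\rangle .$$
Both are linear in $v$. If $q_v>0$, then $v\neq0$, and $(v/\|v\|,z)$ is feasible exactly when $d_v\le z\gamma q_v$. It is a Slater element exactly when $d_v<z\gamma q_v$.

If $Z_\sigma\neq\varnothing$, we allow the denominator to vanish and define
$$K_\sigma:=\{(v,z)\in S^{N-1}\times[0,E_\sigma]\mid q_v\ge0\text{ and }d_v\le z\gamma q_v\}.$$
This set is compact. It is non-empty, because it contains the cluster points of a minimizing sequence. Directly from the definitions,
$$P_\sigma=K_\sigma\cap(U_\sigma\times\mathbb R). \tag{2}$$

LEMMA 2.1. *Let $\sigma\in\mathfrak P$ satisfy the Slater condition, and let $z>E_\sigma$. Then every $\tau\in\mathfrak P$ near $\sigma$ satisfies the Slater condition and $E_\tau\le z$.*

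*Proof.* Take $(v_0,z_0)\in Z_\sigma$ with $z_0<z$, and a Slater element $(v_1,z_1)$. Choose $t>0$ so small that $tz_1q_{v_1}\le(z-z_0)q_{v_0}$. Then $v:=v_0+tv_1$ satisfies $q_v>0$ and
$$d_v<\gamma\,(z_0q_{v_0}+tz_1q_{v_1})\le z\gamma q_{v_0}\le z\gamma q_v .$$
Since $T$ is compact, the strict inequalities $q_v>0$ and $d_v<z\gamma q_v$ persist when $\sigma$ is replaced by a nearby $\tau$. Thus $(v/\|v\|,z)$ is a Slater element for $\tau$. ∎

LEMMA 2.2. *If $\sigma\in\mathfrak L$ and $P_\sigma$ is compact, then $K_\sigma=P_\sigma$.*

*Proof.* Let $(w,z)\in K_\sigma$ and $(v_0,E_\sigma)\in P_\sigma$. For $t>0$ the vector $v:=w+tv_0$ satisfies $q_v>0$ and $d_v\le E_\sigma\gamma q_v$, so $(v/\|v\|,E_\sigma)\in P_\sigma$. Letting $t\to0$ gives $(w,E_\sigma)\in P_\sigma$. Hence $w\in U_\sigma$, and (2) gives $(w,z)\in P_\sigma$. ∎

LEMMA 2.3. *Let $\sigma\in\tilde{\mathfrak L}$. Suppose that $\sigma_n\to\sigma$ in $\mathfrak P$, that $Z_{\sigma_n}\ne\varnothing$, and that $(v_n,z_n)\in K_{\sigma_n}$. Then, along a subsequence, $v_n\in U_{\sigma_n}$ and $(v_n,z_n)$ converges to a point of $P_\sigma$.*

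*Proof.* Lemma 2.1 gives $\limsup z_n\le E_\sigma$, so a subsequence converges to some $(w,z)\in S^{N-1}\times[0,E_\sigma]$. Passing to the limit in the inequalities defining $K_{\sigma_n}$, and using Lemma 2.2, we get $(w,z)\in K_\sigma=P_\sigma$. The denominators $\langle C_n,v_n\rangle$ belonging to $\sigma_n$ converge uniformly to $\langle C,w\rangle>0$, so they are eventually positive. ∎

*Remark.* Clearing denominators is classical; it underlies the quasi-convexity of the ordinary problem, for which see [3]. Lemma 2.1 is the usual Slater argument of parametric optimization; compare [2]. Moving a limit vector towards an optimal one, as in Lemma 2.2, is the idea of [5, Lemma 4.3 and Proposition 4.4].

## 3. Upper Semicontinuity of $P$

THEOREM 3.1. *For every non-empty compact Hausdorff space $S$ and every $N\ge1$:*

(i) *$P$ is upper semicontinuous at $\sigma\in\mathfrak L$ if and only if $P_\sigma$ is compact and $\sigma$ satisfies the Slater condition.*

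(ii) *$\tilde{\mathfrak L}$ is open in $\mathfrak P$, and therefore in $\mathfrak L$.*

*Proof.* (1) *Sufficiency and openness.* Let $\sigma\in\tilde{\mathfrak L}$, and let $W\supset P_\sigma$ be open. Every $\tau\in\mathfrak P$ near $\sigma$ satisfies the Slater condition, by Lemma 2.1. Every $\tau$ near $\sigma$ also satisfies
$$K_\tau\subset W\cap(U_\tau\times\mathbb R),$$
since a sequence of exceptions tending to $\sigma$ would contradict Lemma 2.3. By (2), $P_\tau=K_\tau$ for these $\tau$. Thus $P_\tau$ is non-empty, compact, and contained in $W$. This proves both the upper semicontinuity and (ii).

For the converse, let $P$ be upper semicontinuous at $\sigma\in\mathfrak L$, and put $z_0:=E_\sigma+1$. Then
$$P_\tau\subset U_\sigma\times(-\infty,z_0)\qquad\text{for all }\tau\in\mathfrak P\text{ near }\sigma. \tag{3}$$

(2) *Necessity of compactness.* Let $(v_n,E_\sigma)\in P_\sigma$ converge to $(w,E_\sigma)$, which lies in the compact set $K_\sigma$. Choose orthogonal matrices $A_n\to I$ with $A_nv_n=w$. For large $n$ one can take the identity if $v_n=w$, and otherwise the rotation of the plane spanned by $v_n$ and $w$ that carries $v_n$ to $w$. Then
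$$\sigma_n:=(A_nB,A_nC,\gamma,x)\to\sigma .$$
The problem MPR($\sigma_n$) is MPR($\sigma$) after the change of variables $v\mapsto A_nv$, so $(w,E_\sigma)\in P_{\sigma_n}$. Now (3) gives $w\in U_\sigma$, and (2) gives $(w,E_\sigma)\in P_\sigma$. Thus $P_\sigma$ is a closed subset of $K_\sigma$, hence compact.

(3) *Necessity of the Slater condition.* Put $\theta(s):=\gamma(1,s)-\gamma(-1,s)$. For $0<\varepsilon<1$ define $\tau:=(B,C,\gamma_\varepsilon,x_\varepsilon)$ by
$$\gamma_\varepsilon:=\gamma-\varepsilon\eta\theta,\qquad x_\varepsilon:=x+\varepsilon z_0\theta .$$
We have
$$\gamma_\varepsilon(\eta,s)=(1-\varepsilon)\gamma(\eta,s)+\varepsilon\gamma(-\eta,s)>0,$$
so $\tau\in\mathfrak P$. Moreover,
$$\eta x_\varepsilon+\gamma_\varepsilon z_0=\eta x+\gamma z_0. \tag{4}$$
Fix $\varepsilon$ so small that the inclusion (3) holds for $\tau$, and take $(v_0,E_\sigma)\in P_\sigma$. The point $(v_0,z_0)$ is feasible for $\sigma$, and by (4) also for $\tau$. By the inclusion (3) it is not optimal for $\tau$. Hence there is $(v,z)\in Z_\tau$ with $z<z_0$, and
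$$\eta r_v\le\eta x_\varepsilon+\gamma_\varepsilon z<\eta x_\varepsilon+\gamma_\varepsilon z_0=\eta x+\gamma z_0 .$$
Thus $(v,z_0)$ is a Slater element for $\sigma$. ∎

*Remark.* The test set $U_\sigma\times\mathbb R$ occurs in [5, Proposition 3.5], where it is used for the feasible set mapping. A simultaneous perturbation of $\gamma$ and $x$ at the level $E_\sigma+1$ occurs in [5, Proposition 3.2]. The perturbation above differs in satisfying the identity (4) on all of $T$, which makes it unnecessary to locate the constraints responsible for a failure of the Slater condition.

*Remark.* The compactness argument of [5] varies only $x$. It therefore also yields a supplementary statement for that smaller family of perturbations [5, Proposition 5.4], which we do not reprove. Rotating $B$ and $C$ instead is what removes the hypothesis $\#S\ge N-1$ from the main theorem.

## 4. Upper Semicontinuity of $Q$

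PROPOSITION 4.1. *For $\sigma\in\mathfrak L$, the set $P_\sigma$ is compact if and only if $Q_\sigma$ is compact and $\sigma$ is normal.*

*Proof.* Let $P_\sigma$ be compact. Then so is its continuous image $Q_\sigma$. Take $(v,E_\sigma)\in P_\sigma$, and let $\Sigma$ be the unit sphere of $H_{r_v}$. Every $y\in\Sigma\cap U_\sigma$ has $r_y=r_v$, so
$$\Sigma\cap U_\sigma=\{y\in\Sigma\mid(y,E_\sigma)\in P_\sigma\}.$$
This set is open and closed in $\Sigma$, and it contains $v$ but not $-v$. Hence $\Sigma$ is disconnected, which means that $\dim H_{r_v}=1$.

Conversely, let $Q_\sigma$ be compact and $\sigma$ normal, and let $(v_n,E_\sigma)\in P_\sigma$. Along a subsequence, $v_n\to w\in S^{N-1}$ and $r_{v_n}\to r_v$ for some $(v,E_\sigma)\in P_\sigma$. From $\langle r_{v_n}C-B,v_n\rangle=0$ we get $w\in H_{r_v}=\mathbb Rv$. Since $q_w\ge0$, it follows that $w=v$. Thus $P_\sigma$ is compact. ∎

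PROPOSITION 4.2. (i) *If $Q$ is upper semicontinuous at $\sigma\in\mathfrak L$, then $\sigma$ satisfies the Slater condition and $Q_\sigma$ is compact.*

(ii) *If $\sigma\in\mathfrak L$ is normal, satisfies the Slater condition, and has $Q_\sigma$ compact, then $Q$ is upper semicontinuous at $\sigma$.*

(iii) *The parameters described in* (ii) *form an open subset of $\mathfrak P$.*

*Proof.* (i) Put $z_0:=E_\sigma+1$. The test set $C(S)\times(-\infty,z_0)$ shows that no point $(v_0,z_0)$ is optimal for any $\tau$ near $\sigma$. This is the only consequence of upper semicontinuity used in the last part of the proof of Theorem 3.1, so $\sigma$ satisfies the Slater condition.

If $E_\sigma=0$, then $Q_\sigma=\{(x,0)\}$ is compact. Let $E_\sigma>0$, and suppose that a sequence $(r_n,E_\sigma)$ in $Q_\sigma$ has no cluster point in $Q_\sigma$. Put
$$\lambda_n:=1+1/n,\qquad \sigma_n:=(B,C,\gamma/\lambda_n,x).$$
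Then $\sigma_n\to\sigma$. Since $(v,z)\mapsto(v,\lambda_nz)$ maps $Z_\sigma$ onto $Z_{\sigma_n}$, we have $(r_n,\lambda_nE_\sigma)\in Q_{\sigma_n}$. These points lie outside $Q_\sigma$ and have no cluster point in it. The complement of their closure is therefore an open set that contains $Q_\sigma$ but none of the $Q_{\sigma_n}$, a contradiction.

(ii) Proposition 4.1 gives $\sigma\in\tilde{\mathfrak L}$. Let $\sigma_n\to\sigma$ and $(r_n,z_n)\in Q_{\sigma_n}$, and write $r_n=\langle B_n,v_n\rangle/\langle C_n,v_n\rangle$ with $(v_n,z_n)\in P_{\sigma_n}$. By Lemma 2.3, along a subsequence $(v_n,z_n)\to(w,E_\sigma)\in P_\sigma$. Since $\langle C,w\rangle>0$, this gives $(r_n,z_n)\to(r_w,E_\sigma)\in Q_\sigma$. So no such sequence can stay outside an open set containing $Q_\sigma$.

(iii) By Proposition 4.1 the set in question is $\tilde{\mathfrak L}$, which is open by Theorem 3.1. ∎

*Remark.* The limit argument in Proposition 4.1 is the one used in [5, Proposition 6.1], where a special case of that proposition is attributed to [7]. The open set in the proof of Proposition 4.2(i) is modelled on [5, Proposition 6.3]. We rescale $\gamma$ instead of moving $x$, which avoids an optimality criterion.

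COROLLARY 4.3. *Let $\sigma\in\mathfrak L$ be normal and satisfy the Slater condition, which is automatic if $\gamma>0$. Suppose that $Q_\sigma=\{(r,E_\sigma)\}$. If $\sigma_n\to\sigma$ in $\mathfrak P$, then $Q_{\sigma_n}\ne\varnothing$ for large $n$, and every choice of $(r_n,E_{\sigma_n})\in Q_{\sigma_n}$ converges to $(r,E_\sigma)$.*

*Proof.* If $\gamma>0$, any $v\in U_\sigma$ together with a large $z$ is a Slater element. The assertions follow from parts (iii) and (ii) of Proposition 4.2. ∎
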